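# Count the Samples, Then Choose the Alternative: A Short Proof of the Quotient Characteristic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When Gaussian linear queries span all decision differences, certifying an $\epsilon$-correct decision at confidence $1-\delta$ takes $H_\epsilon\log(1/\delta)$ samples to leading order, and Sticky Track-and-Stop attains this cost. Anonymous (2026) derives this theorem from the general theory of pure exploration with multiple correct answers. We give a short, self-contained proof for the same algorithm, allowing singular designs, tied answers, and non-unique optimal allocations. The lower bound is Hölder's inequality summed over the possible vectors of query counts. The upper bound is a triangle-inequality estimate along each sample path. The proof needs no minimax theorem, no mixture of alternatives, no maximum theorem, and no convergence of allocations. Its only concentration input is the maximal inequality for a Gaussian random walk.

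## 1 Introduction

A learner comparing schedules or products can often certify a good choice while much of the underlying parameter remains unknown. It needs only enough measurements to exclude the parameters under which that choice is poor. If several choices are acceptable, it may also decide which one to certify.

Anonymous (2026) formalizes this problem in a linear model and identifies parameters that have the same query means. The main result of that paper (Theorem 3.4, resting on the identity in Theorem 3.3) is that the optimal leading coefficient of the sample complexity is a characteristic time $H_\epsilon$. Passing to the quotient takes a few lines. The difficulty lies in the matching bounds, both of which are imported from Degenne & Koolen (2019). We ask how little is needed to prove them directly.

For the lower bound, Degenne & Koolen (2019) use a minimax argument to construct a finitely supported mixture of alternatives that is hard for every sampling rule. They then control a likelihood-ratio martingale. For the upper bound, they show that the sampling proportions approach a convex set of optimal allocations. This uses Berge's maximum theorem, a variant of it, and the tracking and deviation results of Garivier & Kaufmann (2016). Poiani et al. (2026) avoid convergence of the proportions by adding up information round by round, an idea we adopt. Their analysis retains the upper hemicontinuity of the easiest answers and a sequence of concentration events on growing windows. Both papers treat exponential families, whereas the theorem proved here is Gaussian.

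Our other tools also have precedents. Counting polynomially many cases is the method of types (Csiszár, 1998), and Hölder-type strong converses go back to Arimoto (1973). In bandits, Komiyama et al. (2022) obtain fixed-budget lower bounds from a typical allocation. Degenne & Serré (2026) work with sample tables indexed by count vectors and reduce adaptive sampling to fixed designs, in identification problems with one correct answer. Controlling a whole run by one random variable follows Qin et al. (2017), and we bound that variable by the geometric peeling used for iterated-logarithm bounds (Jamieson et al., 2014). Our contribution is the proof assembled from these devices.

**Contributions.** *(i) A lower bound without a minimax step.* We fix the returned answer and the final query counts before choosing an alternative. This is the order of quantifiers in the definition of $H_\epsilon$, so no exchange of maximum and infimum is needed. Each case is a comparison of two Gaussian samples of fixed size (Proposition 3.3).

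*(ii) An upper bound along each path.* The square root of the Gaussian information is a distance to a set, so the triangle inequality replaces the continuity theory. One noise variable gives both correctness and integrability of the stopping time (Proposition 3.4).

Appendix A contains the complete proofs, including those of the tracking and deviation bounds.

## 2 Setting

**Decisions.** Let $\mathcal V\subset\mathbb R^d$ be a finite nonempty set of answers. In Anonymous (2026) these are the aggregates of policies over weighted polytopes; only finiteness matters here. Fix $\Theta=\{\theta:\|\theta\|_2\le S\}$ and $\epsilon>0$, and put

$$r_\theta(v)=\max_{u\in\mathcal V}\langle\theta,v-u\rangle,\qquad \mathcal V_\epsilon(\theta)=\{v:r_\theta(v)\le\epsilon\},\qquad \mathrm{Alt}_\epsilon(v)=\{\theta\in\Theta:r_\theta(v)>\epsilon\}.$$

**Queries.** The matrix $B$ has rows $a_1,\dots,a_K$, which may be repeated, dependent, or zero. Query $j$ returns an independent draw from $N(\langle a_j,\theta\rangle,\sigma^2)$. Throughout we assume the span condition

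$$\mathcal V-\mathcal V\subseteq\operatorname{span}\{a_1,\dots,a_K\}.\tag{1}$$

**Procedures.** A procedure chooses queries $J_1,J_2,\dots$ adaptively, possibly at random, and returns $\hat v$ at a stopping time $\tau$. It is *uniformly $(\epsilon,\delta)$-correct* if $\Pr_\theta(\tau<\infty,\ \hat v\in\mathcal V_\epsilon(\theta))\ge1-\delta$ for all $\theta\in\Theta$. After $t$ rounds, $N_t$ is the vector of query counts and $\hat\mu_t$ is the vector of empirical means, with value zero at unsampled queries. We write $\ell=\log(1/\delta)$.

**Information.** For $q$ in the simplex $\Delta_K$, let $M(q)=\sum_jq_ja_ja_j^\top$. With $\inf\varnothing=+\infty$, define

$$I_q(\theta,v)=\inf_{\theta'\in\mathrm{Alt}_\epsilon(v)}\frac{\|\theta-\theta'\|_{M(q)}^2}{2\sigma^2},\qquad \Gamma_\epsilon(\theta)=\max_{v\in\mathcal V_\epsilon(\theta)}\max_{q\in\Delta_K}I_q(\theta,v),\qquad H_\epsilon(\theta)=\frac1{\Gamma_\epsilon(\theta)}.$$

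Maxima over $q$ exist because an infimum of linear functions is upper semicontinuous. For $w\in[0,\infty)^K$ and $x\in\mathbb R^K$, set

$$|x|_w^2=\frac1{2\sigma^2}\sum_jw_jx_j^2,\qquad |x|=|x|_{(1,\dots,1)}.$$

Then $|\cdot|_w$ is a seminorm, its square is linear in $w$, and $|x|_q\le|x|$ for $q\in\Delta_K$.

## 3 Elementary Quotient Theory

### 3.1 Query means determine the problem

**Theorem 3.1 (Information identity; Anonymous, 2026, Theorem 3.3).** *The correspondence $i_\epsilon(B\theta)=\mathcal V_\epsilon(\theta)$ is well defined on $\mathcal M=B\Theta$, and $\neg v=\{\lambda\in\mathcal M:v\notin i_\epsilon(\lambda)\}$ equals $B\,\mathrm{Alt}_\epsilon(v)$. For $x\in\mathbb R^K$, define*

$$\mathcal D(x,v)=\max_{q\in\Delta_K}\ \inf_{\lambda\in\neg v}|x-\lambda|_q^2.\tag{2}$$

*Each infimum is unchanged if $\neg v$ is replaced by its closure. For $\theta\in\Theta$, we have $\mathcal D(B\theta,v)=\max_qI_q(\theta,v)$, and this value is zero when $v\notin\mathcal V_\epsilon(\theta)$. Hence*

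$$\max_{v\in\mathcal V}\mathcal D(B\theta,v)=\Gamma_\epsilon(\theta).\tag{3}$$

*None of these objects depends on how policies represent $\mathcal V$.*

### 3.2 The matching bounds

We recall Sticky Track-and-Stop (Degenne & Koolen, 2019). Fix an order on $\mathcal V$, and define the easiest answers and the confidence regions by

$$i_F(\lambda)=\operatorname*{arg\,max}_{v\in\mathcal V}\mathcal D(\lambda,v),\qquad \mathcal C_t(y)=\{\lambda\in\mathcal M:|\hat\mu_t-\lambda|_{N_t}^2\le y\}.$$

After $t$ observations, the rule performs three steps, with all choices made measurably.

1. **Stop.** If $t\ge1$ and $\mathcal C_t(\beta(t,\delta))\cap\neg v=\varnothing$ for some $v$, return the first such $v$.
2. **Select.** Let $v_t$ be the first element of $\bigcup_{\lambda\in\mathcal C_t(\alpha(t))}i_F(\lambda)$, and let $q_t$ attain $\mathcal D(\hat\mu_t,v_t)$. If the region is empty, take any $q_t\in\Delta_K$.
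3. **Track.** Let $\tilde q_t$ be an $L_\infty$ projection of $q_t$ onto $\{q\in\Delta_K:\min_jq_j\ge f_t\}$, where $f_t=1/(2\sqrt{K^2+t})$. Choose $J_{t+1}$ to maximize $\sum_{s=0}^t\tilde q_s(j)-N_t(j)$.

For $t<K$, we allow the test to be skipped and $q_t$ to be arbitrary. Uniform $q_t$ in these rounds gives the usual initialization of one sample per query.

The selection radius may be any function with $3\log t\le\alpha(t)=O(\log t)$ for large $t$. This includes the radius $\log(Ct^{10})$ of Degenne & Koolen (2019) and the radius $8K\log t$ of Poiani et al. (2026). The stopping threshold is

$$\beta(t,\delta)=b_\delta+A\log t,$$

with $b_\delta\ge0$ and a fixed $A\ge1$. This includes $\log(Ct^2/\delta)$. Our explicit calibration is

$$b_\delta^\star=\inf_{0<\rho<1}\frac{\log(G_\rho/\delta)}{\rho^2},\qquad G_\rho=\left(\frac{2}{(1-\rho)(1-\rho^{\rho/K})}\right)^K.\tag{4}$$

Since $G_\rho\ge1$ and $\rho$ can be fixed arbitrarily close to one, $b_\delta^\star/\ell\to1$ as $\delta\downarrow0$.

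**Theorem 3.2 (Characteristic time; Anonymous, 2026, Theorem 3.4).** *An answer that is $\epsilon$-correct throughout $\Theta$ can be returned with no samples, and then $H_\epsilon=0$. If there is no such answer, every $\theta_\star\in\Theta$ satisfies $0<H_\epsilon(\theta_\star)<\infty$, and the following hold.*

*(a) For any uniformly $(\epsilon,\delta)$-correct procedures with stopping times $\tau_\delta$,*

$$\liminf_{\delta\downarrow0}\frac{\mathbb E_{\theta_\star}[\tau_\delta]}{\log(1/\delta)}\ge H_\epsilon(\theta_\star).$$

*(b) Sticky Track-and-Stop is uniformly $(\epsilon,\delta)$-correct whenever $b_\delta\ge b_\delta^\star$. Whenever $b_\delta/\ell\to1$, it satisfies*

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_{\theta_\star}[\tau_\delta]}{\log(1/\delta)}\le H_\epsilon(\theta_\star).$$

*In particular, both conclusions of (b) hold for $b_\delta=b_\delta^\star$.*

Anonymous (2026) specifies the threshold only as proportional to $\log(Ct^2/\delta)$. Part (b) gives the sample-complexity bound for $\log(Ct^2/\delta)$ with any constant $C$, and it gives correctness as well with $C=\delta e^{b_\delta^\star}=\delta^{-o(1)}$. Some dependence of $C$ on $\delta$ is necessary for correctness in general (Section A.4).

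### 3.3 Two estimates give the theorem

Assume that no answer is correct throughout $\Theta$, and write $H=H_\epsilon(\theta_\star)$.

**Proposition 3.3 (Early stopping is unlikely).** *For $0<c<1$, every uniformly $(\epsilon,\delta)$-correct procedure satisfies*

$$\Pr\nolimits_{\theta_\star}(\tau\le c^2H\ell)\le|\mathcal V|\,(1+H\ell)^K\,\delta^{(1-c)^2}.\tag{5}$$

A run this short has only polynomially many possible count vectors, as a function of $\ell$. Each count vector and answer admit a nearby alternative, which makes their joint probability exponentially small in $\ell$.

**Proposition 3.4 (Pathwise stopping bound).** *Under $\theta_\star$ there is a random variable $W\ge0$ with $\mathbb E[e^{W/2}]<\infty$ and the following property. For every $\eta>0$ there is a deterministic $\kappa_\eta<\infty$ such that, for all $\delta$, Sticky Track-and-Stop satisfies*

$$\tau_\delta\le(H+\eta)\,b_\delta+\kappa_\eta e^{W/2}\qquad\text{almost surely}.\tag{6}$$

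After a time of order $e^{W/2}$, the selected answer is constant. Each later allocation supplies nearly $1/H$ units of information against every alternative to that answer, whether or not the allocations converge.

## 4 Conclusion

The characteristic-time theorem follows from two elementary estimates. Splitting by the final query counts removes adaptivity from the lower bound, and treating information as a squared distance removes the set-valued continuity theory from the upper bound. Both estimates hold at every confidence level. The first also shows that stopping a fixed fraction before $H_\epsilon\log(1/\delta)$ has vanishing probability as $\delta\downarrow0$.

## A Proofs

### A.1 Setting and proof of Theorem 3.1

**The sample table.** We use the standard table representation of the observations (Lattimore & Szepesvári, 2020, Section 4.6). Under $\Pr_\lambda$, for $\lambda\in\mathcal M$, the entries $X_{j,i}\sim N(\lambda_j,\sigma^2)$ are independent, and the $i$th use of query $j$ reveals $X_{j,i}$. Any randomization comes from an independent seed whose law does not depend on $\lambda$. Write $\mu=B\theta_\star$ and $\Gamma=\Gamma_\epsilon(\theta_\star)$.

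**Theorem 3.1.** By (1), each difference has the form $v-u=B^\top z_{vu}$. Thus

$$r_\theta(v)=R_v(B\theta),\qquad R_v(x)=\max_u\langle x,z_{vu}\rangle.$$

This shows that $i_\epsilon$ is well defined and that $\neg v=\{\lambda\in\mathcal M:R_v(\lambda)>\epsilon\}=B\,\mathrm{Alt}_\epsilon(v)$. Since $|B\theta-B\theta'|_q^2=\|\theta-\theta'\|_{M(q)}^2/(2\sigma^2)$, the infimum in (2) at $x=B\theta$ is $I_q(\theta,v)$. Continuity in $\lambda$ allows passage to the closure. If $v\notin\mathcal V_\epsilon(\theta)$, then $\lambda=B\theta$ belongs to $\neg v$ and gives the value zero, which proves (3). Policies enter these definitions only through $\mathcal V$. □

**Theorem 3.2: the range of $H_\epsilon$.** If some $\neg v$ is empty, then $v$ is always correct, $\Gamma=\infty$, and $H_\epsilon=0$. From now on assume that every $\neg v$ is nonempty, so that $\Gamma<\infty$. An answer $v$ minimizing $\langle\theta_\star,v\rangle$ has $R_v(\mu)=0<\epsilon$. Since $R_v$ is continuous, $\mu$ has positive Euclidean distance from $\neg v$. The uniform allocation then gives $\Gamma>0$. □

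### A.2 Proof of Proposition 3.3 and the lower bound

**Proposition 3.3.** Fix $v\in\mathcal V$ and $n\in\{0,1,2,\dots\}^K$ with $t=\sum_jn_j\le c^2H\ell$. Consider the event

$$E=\{\tau=t,\ N_t=n,\ \hat v=v\}.$$

It is determined by the seed and the entries $X_{j,i}$ with $i\le n_j$. Indeed, run the procedure on those entries and abort if it requests any other. Then $E$ occurs exactly when it reads all of them, stops, and returns $v$.

Take any $\lambda\in\neg v$. Correctness gives $\Pr_\lambda(E)\le\delta$. Put $D=|\mu-\lambda|_n^2$. The likelihood ratio $L$ of $\Pr_\mu$ to $\Pr_\lambda$ on this fixed set of entries satisfies

$$\log L=\sum_j\sum_{i\le n_j}\frac{(\mu_j-\lambda_j)(X_{j,i}-\lambda_j)}{\sigma^2}-D.$$

Under $\Pr_\lambda$ this has law $N(-D,2D)$, so $\mathbb E_\lambda[L^p]=e^{p(p-1)D}$. By Hölder's inequality,

$$\Pr\nolimits_\mu(E)=\mathbb E_\lambda[L\mathbf 1_E]\le\mathbb E_\lambda[L^{1/c}]^{c}\,\delta^{1-c}=e^{(1-c)(D/c-\ell)}.\tag{7}$$

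Equations (2) and (3), with $q=n/t$, give

$$\inf_{\lambda\in\neg v}|\mu-\lambda|_n^2\le t\,\Gamma\le c^2\ell,$$

and this is trivial when $t=0$. Taking the infimum over $\lambda$ in (7) yields $\Pr_\mu(E)\le\delta^{(1-c)^2}$. Summing over the at most $|\mathcal V|(1+H\ell)^K$ pairs $(v,n)$ proves (5). □

**Theorem 3.2(a).** For fixed $c$, the right side of (5) tends to zero as $\delta\downarrow0$. Hence $\mathbb E_\mu[\tau_\delta]\ge(1-o(1))\,c^2H\ell$. Let $c\uparrow1$. □

### A.3 Proof of Proposition 3.4 and the upper bound

All probabilities in this section are under $\Pr_\mu$. Let $Z_j(m)=\sum_{i\le m}(X_{j,i}-\mu_j)/\sigma$, and define

$$W_j=\sup_{m\ge1}\left(\frac{Z_j(m)^2}{2m}-\frac{\log m}{K}\right),\qquad W=\sum_{j=1}^KW_j.$$

The $W_j$ are nonnegative, as $m=1$ shows. They are independent because they depend on different rows of the table.

**Lemma A.1 (Noise).** *For $0<\rho<1$, we have $\mathbb E[e^{\rho^2W}]\le G_\rho$. Under any sampling rule and for all $t\ge1$,*

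$$|\hat\mu_t-\mu|_{N_t}^2\le W+\log t.\tag{8}$$

*Proof.* A query sampled $m$ times, with $1\le m\le t$, contributes $Z_j(m)^2/(2m)\le W_j+(\log t)/K$ to the left side of (8). An unsampled query contributes zero. This proves (8).

Doob's maximal inequality, applied to $e^{\pm sZ_j(m)}$ and optimized over $s$, gives the classical bound

$$\Pr\Big(\max_{m\le M}Z_j(m)^2\ge y\Big)\le2e^{-y/(2M)}\qquad(M\ge1,\ y\ge0).$$

If $W_j>x\ge0$, then for some integer $k\ge0$ and some $m\in[\rho^{-k},\rho^{-k-1})$,

$$Z_j(m)^2\ge2\rho^{-k}\Big(x+\frac kK\log\frac1\rho\Big).$$

Taking $M=\rho^{-k-1}$ and summing over $k$ gives

$$\Pr(W_j>x)\le\sum_{k\ge0}2e^{-\rho x}\rho^{\rho k/K}=g\,e^{-\rho x},\qquad g=\frac2{1-\rho^{\rho/K}}.$$

Integrating the tail yields $\mathbb E[e^{\rho^2W_j}]\le1+g\rho/(1-\rho)\le g/(1-\rho)$. Multiply over $j$. □

The next lemma is a form of Garivier & Kaufmann (2016, Lemma 7).

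**Lemma A.2 (Tracking).** *For all $t\ge1$ and all $j$,*

$$N_t(j)\ge\sqrt t-2K,\qquad N_t(j)\ge\sum_{s<t}q_s(j)-2K\sqrt t.$$

*Proof.* The coordinates of $e_t=N_t-\sum_{s<t}\tilde q_s$ sum to zero. The scores $\tilde q_t(j)-e_t(j)$ therefore sum to one, so the chosen query has a positive score and satisfies $e_{t+1}(j)<1$. The other coordinates do not increase. By induction all coordinates of $e_t$ are at most $1$, and hence all are at least $-K$.

The first bound now follows from $\tilde q_s(j)\ge f_s$ and $\sum_{s<t}f_s\ge\sqrt{K^2+t}-K$. For the second, the vector $(1-Kf_s)q_s+f_s\mathbf 1$ is feasible for the projection and lies within $Kf_s$ of $q_s$ in $L_\infty$. Thus $\tilde q_s(j)\ge q_s(j)-Kf_s$, and $\sum_{s<t}f_s\le\sqrt t$ finishes the proof. □

**Proposition 3.4.** Lemma A.1 with $\rho^2=1/2$ gives $\mathbb E[e^{W/2}]<\infty$. Fix a path with $W<\infty$. Let $\gamma=\sqrt\Gamma$, and let $v_\star$ be the first element of $i_F(\mu)$. By the triangle inequality, the functions

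$$d_q(x,v)=\inf_{\lambda\in\neg v}|x-\lambda|_q\quad(q\in\Delta_K),\qquad d(x,v)=\max_qd_q(x,v)=\sqrt{\mathcal D(x,v)}$$

are $1$-Lipschitz in $x$ for the norm $|\cdot|$. Choose $h\in(0,\gamma/2)$ small enough that

$$d(\mu,v)<\gamma-2h\ \text{ for all }v\notin i_F(\mu),\qquad \Gamma_h:=(\gamma-2h)^2-h\ge\frac{1+h}{H+\eta}.$$

This is possible because $\mathcal V$ is finite and $\gamma^2=1/H$. If $|\lambda-\mu|\le h$ and $v\notin i_F(\mu)$, then $d(\lambda,v)<\gamma-h\le d(\lambda,v_\star)$. Hence

$$|\lambda-\mu|\le h\quad\Longrightarrow\quad i_F(\lambda)\subseteq i_F(\mu).\tag{9}$$

*Step 1: every late allocation is informative.* Choose a deterministic $t_0>4K^2$ such that

$$3\log s\le\alpha(s)\le(h/2)^2(\sqrt s-2K)\qquad\text{for all }s\ge t_0,$$

and put $T=\lceil\max\{t_0,e^{W/2}\}\rceil$.

Let $T\le s<\tau_\delta$. Since $W\le2\log s$, inequality (8) places $\mu$ in $\mathcal C_s(\alpha(s))$. By the first bound of Lemma A.2, every point of this region is within $h/2$ of $\hat\mu_s$. Thus $\hat\mu_s$ and the whole region lie within $h$ of $\mu$. By (9), the union in the selection step is exactly $i_F(\mu)$, so $v_s=v_\star$. Optimality of $q_s$ at $\hat\mu_s$ now gives

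$$d_{q_s}(\mu,v_\star)\ge d_{q_s}(\hat\mu_s,v_\star)-h=d(\hat\mu_s,v_\star)-h\ge\gamma-2h.\tag{10}$$

*Step 2: information adds up.* Let $T\le t<\tau_\delta$. The rule does not stop at $t$, so some $\lambda\in\neg v_\star$ belongs to $\mathcal C_t(\beta(t,\delta))$. Put $\Lambda=\max_{x\in\mathcal M}|\mu-x|^2<\infty$. The second bound of Lemma A.2 and (10) give

$$|\mu-\lambda|_{N_t}^2\ge\sum_{s=T}^{t-1}|\mu-\lambda|_{q_s}^2-2K\Lambda\sqrt t\ge(t-T)(\gamma-2h)^2-2K\Lambda\sqrt t.$$

The triangle inequality through $\hat\mu_t$ gives

$$|\mu-\lambda|_{N_t}^2\le\Big(\sqrt{\beta(t,\delta)}+\sqrt{\alpha(t)}\Big)^2\le(1+h)(b_\delta+A\log t)+(1+1/h)\,\alpha(t).$$

The terms in $\sqrt t$, $\log t$, and $\alpha(t)$ total at most $ht+\kappa$, for a deterministic $\kappa\ge0$ that does not depend on $\delta$. Combining the two displays yields $\Gamma_ht\le(1+h)b_\delta+\Gamma T+\kappa$, and therefore

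$$t\le(H+\eta)\,b_\delta+\frac{\Gamma T+\kappa}{\Gamma_h}.$$

This also holds for $t<T$, because $\Gamma_h\le\Gamma$. It therefore holds for every $t<\tau_\delta$, so $\tau_\delta$ exceeds the right side by at most one. Since $T\le(t_0+1)e^{W/2}$ and $e^{W/2}\ge1$, we obtain (6). □

**Theorem 3.2(b).** Taking expectations in (6) gives

$$\mathbb E[\tau_\delta]\le(H+\eta)\,b_\delta+\kappa_\eta\,\mathbb E[e^{W/2}].$$

Thus the rule stops almost surely. If $b_\delta/\ell\to1$, divide by $\ell$, let $\delta\downarrow0$, and then let $\eta\downarrow0$ to obtain the upper bound.

For correctness, Lemma A.1 and Markov's inequality give $\Pr(W>\rho^{-2}\log(G_\rho/\delta))\le\delta$ for every $\rho$. Passing to the infimum in (4) gives $\Pr(W>b_\delta^\star)\le\delta$. If $W\le b_\delta^\star\le b_\delta$, then (8) places $\mu$ in $\mathcal C_t(\beta(t,\delta))$ at every $t\ge1$. At stopping, this region is disjoint from $\neg\hat v$, so $\hat v\in\mathcal V_\epsilon(\theta_\star)$. As $\theta_\star\in\Theta$ was arbitrary, the rule is uniformly $(\epsilon,\delta)$-correct. This completes the proof of Theorem 3.2. □

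### A.4 The threshold constant must depend on the confidence level

This example is not used in the proof. It explains why the correctness claim uses $b_\delta^\star$ in place of $\log(C/\delta)$ with a fixed $C$.

Take $d=S=\sigma=1$, $\mathcal V=\{0,1\}$, $\epsilon=1/2$, and $K\ge4$ identical queries $a_j=1$. Sample each query once, obtaining $Y_1,\dots,Y_K$, and then begin testing with threshold $\log(Ct^2/\delta)$. Every $\lambda\in\mathcal M$ has equal coordinates, so

$$|\hat\mu_K-\lambda|_{N_K}^2\ge\tfrac12\sum_j(Y_j-\bar Y)^2,$$

where $\bar Y$ is the sample mean. The right side has law $\frac12\chi^2_{K-1}$ under every parameter. It exceeds $\log(CK^2/\delta)$ with probability of order $\delta\,\ell^{(K-3)/2}$, which is greater than $\delta$ for small $\delta$. On that event the confidence region is empty, and the rule returns the first answer in the order. That answer is incorrect at one of $\theta=\pm1$.
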